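# On-line Power Strip Packing of Malleable Demands with Large Slack: The Exact Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line version of power strip packing. Each demand is revealed at its arrival time and must receive a given energy by its deadline. It is supplied at constant power, without interruption, for a duration chosen between its own bounds. The aim is to minimize the power peak. We determine the optimal asymptotic competitive ratio under *large slack*, that is, when windows are much longer than minimal durations. The answer is given by the sequence

$$\beta_1=e,\qquad \beta_{k+1}=\beta_k\,e^{1/\beta_k}.$$

Suppose that every window is at least $\sigma$ times the minimal duration of its demand. If the minimal durations vary arbitrarily within a factor $\sigma^x$, where $x>0$ is not an integer, then the optimal ratio tends to $\beta_{\lceil x\rceil}$ as $\sigma\to\infty$. If they take $k$ values and $\sigma\ge16k(k+1)^3$, then the supremum of the optimal ratio over these values is exactly $\beta_k$. The upper bounds come from a deterministic algorithm that knows the admissible durations but not the optimal peak. The lower bounds hold for randomized algorithms.

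## I. Introduction

### A. Motivations

Karbasioun, Shaikhet, Kranakis and Lambadaris [1] introduced power strip packing of malleable demands as a model for loads such as electric vehicles. They solved it asymptotically when all demands are known in advance and have the same bounds on their duration. They then proposed two extensions: individual bounds, and on-line service of demands with arrival times and deadlines. We treat the two together.

On-line, the operator faces two risks. If it postpones work, later arrivals may leave too little time for it. If it starts work early, that power is committed, and an urgent demand may have to be served on top of it. The first risk alone is known to cost a factor $e$. We find what the two cost together for deferrable loads, whose windows are long compared with the time needed to serve them.

### B. Model

An instance is a finite set of demands. Demand $i$ has an arrival time $a_i\ge0$, a deadline $d_i$, an energy $A_i>0$, and bounds $0<\ell_i\le r_i\le\infty$ with $\ell_i\le d_i-a_i$. A *policy* chooses a start $\tau_i$ and a duration $s_i\in[\ell_i,r_i]$ with $[\tau_i,\tau_i+s_i)\subseteq[a_i,d_i)$. Its power and its peak are

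$$P(t)=\sum_i\frac{A_i}{s_i}\,\mathbf 1_{\{\tau_i\le t<\tau_i+s_i\}},\qquad P_{\max}=\max_tP(t).$$

Let $P_{opt}$ be the optimal off-line peak. Let $h=\max_iA_i/\ell_i$, the analogue of the error term $A_{\max}/\ell$ in [1].

An *on-line algorithm* learns demand $i$ at time $a_i$. At any time it may start demands that have arrived, and it fixes their durations when it starts them. It must meet every deadline.

The admissible demands are described by a *menu* $\mathcal M$, a nonempty and possibly infinite set of pairs $(\ell,w)$ with $0<\ell\le w$. An instance *obeys* $\mathcal M$ if every demand $i$ has $d_i-a_i\ge w$ for some $(\ell_i,w)\in\mathcal M$. The algorithm knows $\mathcal M$. The *optimal asymptotic competitive ratio* $R(\mathcal M)$ is the infimum of all $c$ for which some on-line algorithm, possibly randomized, and some constant $C$ satisfy

$$\mathbb E\,P_{\max}\le c\,P_{opt}+C\,h \tag{1}$$

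on every instance that obeys $\mathcal M$. We write $R(\sigma,\Delta)$ for the ratio of the menu $\{(\ell,\sigma\ell):1\le\ell\le\Delta\}$, and call $\sigma$ the *slack*.

### C. Related literature

If $r_i=\ell_i=A_i$ for all $i$, the problem is on-line non-preemptive machine minimization. For unit jobs in slotted time the optimal ratio is $e$, by Bansal, Kimbrel and Pruhs [2] and Devanur et al. [3]. In that setting a started job never obstructs a later arrival. For equal lengths without slots, Chen, Megow and Schewior [4] give the ratio $10$.

For lengths within a factor $\Delta$, the ratio is $\Theta(\log\Delta)$, by Saha [5] and by Liu, Liu and Wong [6], who also allow arbitrary powers. A fixed slack does not make the ratio bounded [4], [5]. These bounds identify neither the constant nor its dependence on the slack.

The recent papers [7], [8] study a different on-line model, in which rigid demands come in a list and share one window.

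We use several known ideas. Running at a multiple of the largest density seen so far comes from [2], [3]. Placing an instance inside the execution of a longer demand comes from [5]. Randomly shifted geometric guesses are standard in on-line bidding [9], and we use them only in the analysis. A single level of our problem is related to randomized bidding with a prediction [10], [11]. What is new here is the exact law by which the time scales combine, with an algorithm and an input distribution that match.

Section II states the results. Section III gives the lower bound and Section IV the algorithm. Section V completes the proofs.

## II. Main Results

Set $\beta_0=1$ and $\beta_j=\beta_{j-1}e^{1/\beta_{j-1}}$ for $j\ge1$. The first values are as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\beta_k$ | $e\approx2.718$ | $e^{1+1/e}\approx3.927$ | $5.066$ | $6.171$ |

**Lemma 1.** *For $j\ge1$,*

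$$j+1\le\beta_j\le2j+1,\qquad \beta_j-\beta_{j-1}\ge1+\frac1{4j-2},\qquad \frac1{2j+2}\le1-\frac{\beta_j}{\beta_{j+1}}\le\frac1j .$$

*Moreover, $\beta_k=k+\frac12\ln k+O(1)$.*

Appendix A contains the proof. Put $\sigma_k=16k(k+1)^3$.

**Theorem 1.** *Let $\mathcal M$ be a menu and let $k\ge1$.*

*(a) Suppose there are $k$ numbers such that every interval $[\ell,\,w/\sigma_k]$, $(\ell,w)\in\mathcal M$, contains one of them. Then a deterministic on-line algorithm achieves*

$$P_{\max}\le\beta_kP_{opt}+(3k+1)h .$$

*(b) For every $\varepsilon\in(0,1)$ there is a number $K\ge1$, depending only on $\varepsilon$, with the following property. If $\mathcal M$ contains $k$ pairs whose intervals $[\ell,\,Kw]$ are pairwise disjoint, then $R(\mathcal M)\ge(1-\varepsilon)\beta_k$.*

*(c) Suppose instances may also contain arbitrary inflexible demands, that is, demands with $d_i-a_i=\ell_i$. Then (a) and (b) hold with $\beta_k+1$ in place of $\beta_k$.*

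For a finite family of intervals, the least number of points meeting all of them equals the largest number of pairwise disjoint ones. So (a) and (b) measure the same quantity, up to the margins $\sigma_k$ and $K$. These margins disappear when the time scales are moved apart, and the ratio becomes quantized.

**Corollary 1.** *Let $\mathcal M$ be a finite menu in which no first coordinate equals any second coordinate. Let $k$ be the largest number of pairwise disjoint intervals $[\ell,w]$ in $\mathcal M$. Then*

$$\lim_{\gamma\to\infty}R\big(\{(\ell^\gamma,w^\gamma):(\ell,w)\in\mathcal M\}\big)=\beta_k .$$

For a continuum of durations the limit is a staircase.

**Corollary 2.** *For every non-integer $x>0$,*

$$\lim_{\sigma\to\infty}R(\sigma,\sigma^x)=\beta_{\lceil x\rceil}.$$

*If both $\sigma$ and $\ln\Delta/\ln\sigma$ tend to infinity, then $R(\sigma,\Delta)=(1+o(1))\ln\Delta/\ln\sigma$.*

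The theorem also gives exact values at finite slack.

**Corollary 3.** *For every $\sigma\ge\sigma_k$,*

$$\sup_{\ell_1,\dots,\ell_k>0}R\big(\{(\ell_j,\sigma\ell_j):1\le j\le k\}\big)=\beta_k .$$

*Also, $R(\mathcal M)=e$ whenever the intervals $[\ell,w/128]$, $(\ell,w)\in\mathcal M$, have a common point.*

The upper bound holds even against an off-line optimum that may interrupt demands and vary their power. The lower bound holds for any choice of the $r_i$, from $r_i=\ell_i$ to $r_i=\infty$. In particular, all the results apply to non-preemptive machine minimization. There, under the hypothesis of (a), the algorithm uses at most $\beta_km+k$ machines when $m$ suffice off-line.

## III. Lower Bound

We construct a random instance with $k$ nested levels. Each level releases work with a common deadline and is cut off at a random time. The next level then takes place while the demands already started are still running.

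### A. One level

In the next lemma, $W(t)$ is the energy released by time $t$, all with deadline $1$. The value $F(t)$ is a power that suffices to serve this energy off-line.

**Lemma 2.** *Let $\lambda,\delta\in(0,1)$. There are $\eta\in(0,1]$ and nondecreasing functions $W,F:[0,1]\to[1,\infty)$, with $W$ constant on $[1-\eta,1]$, such that*

$$W(t)\le F(t),\qquad W(t)-W(a)\le(1-a)F(t)\qquad(0\le a\le t\le1), \tag{2}$$

$$W(1)\ge\frac{1-\delta}{1-\lambda},\qquad \int_0^1F(t)\,dt\le\frac{e^{-\lambda}}{1-\lambda}. \tag{3}$$

*If $\lambda\le\delta$, one can take $\eta=1$.*

Appendix B contains the proof.

### B. The instance

Fix $\delta\in(0,1/7)$. Let $\lambda_1=1-\delta$, and $\lambda_j=1/\beta_{j-1}$ for $j\ge2$. Let $W_j,F_j$ be given by Lemma 2 for $\lambda_j$. Only finitely many $\lambda_j$ exceed $\delta$, so a single $\eta=\eta(\delta)$ works for all $j$. Set

$$D=\left\lceil\frac4{\delta\eta}\right\rceil,\qquad K=\frac{2D}{\delta}.$$

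In this section the subscript $j$ refers to a level. Suppose $\mathcal M$ contains pairs $(\ell_j,w_j)$, $1\le j\le k$, with $Kw_{j+1}<\ell_j$. Put $m_j=D\lceil w_j/\ell_j\rceil$ and $T_j=m_j\ell_j$. Then

$$Dw_j\le T_j\le2Dw_j,\qquad \ell_{j+1}\le T_{j+1}\le\delta\ell_j. \tag{4}$$

Start with $t_0=0$ and a large number $Y_0$. Given $t_{j-1}$ and $Y_{j-1}$, define level $j$ as follows.

1. Divide $I_j=[t_{j-1},t_{j-1}+T_j)$ into slots $0,\dots,m_j-1$ of length $\ell_j$.
2. Associate with slot $p$ a batch of
$$\Big\lceil Y_{j-1}m_j\Big(W_j\big(\tfrac p{m_j}\big)-W_j\big(\tfrac{p-1}{m_j}\big)\Big)\Big\rceil$$
demands, where $W_j(-1/m_j)=0$. They arrive at the start of the slot and are due at the end of $I_j$. Each has energy $\ell_j$ and minimal duration $\ell_j$.
3. Choose $t_j$ uniformly among the $m_jD$ points of $I_j$ of the form $t_{j-1}+n\ell_j/D$, $n$ an integer. Release only the batches that arrive no later than $t_j$.
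4. Set $Y_j=Y_{j-1}F_j\big((t_j-t_{j-1})/T_j\big)$.

We have $h=1$ and $Y_0\le Y_1\le\dots\le Y_k$. Since $W_j$ is constant on $[1-\eta,1]$, a nonempty batch $p$ satisfies

$$m_j-p\ \ge\ \eta m_j-1\ \ge\ \tfrac34\eta m_j\ \ge\ 3/\delta. \tag{5}$$

Its window has length at least $\frac34\eta T_j\ge w_j$, so the instance obeys $\mathcal M$. By (4),

$$I_{j+1}\cup\dots\cup I_k\cup\{t_k\}\ \subseteq\ [t_j,\ t_j+2\delta\ell_j]. \tag{6}$$

**Lemma 3.** *Every outcome satisfies $P_{opt}\le(1+2\delta)Y_k+3$.*

**Proof.** We assign each demand of level $j$ to one slot of $I_j$, avoiding the slot that contains $t_j$ and the slot after it.

Let $p$ be a nonempty released batch. By (2), the released batches from $p$ onward contain at most $(Y_j+1)(m_j-p+1)$ demands. At least $m_j-p-2$ slots are available to them. By (5),

$$\frac{m_j-p+1}{m_j-p-2}\le\frac{3+\delta}{3-2\delta}\le1+2\delta .$$

The sets of available slots are nested. So Hall's theorem gives an assignment with at most $\lceil(1+2\delta)(Y_j+1)\rceil$ demands in each slot, each of power $1$.

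Level $j$ uses no power in $[t_j,t_j+\ell_j]$. By (6), no two levels run at the same time. ∎

**Lemma 4.** *For every on-line algorithm, the demands started before $t_k$ have expected total power at least $(1-5\delta)\beta_k\,\mathbb EY_k$ at time $t_k$.*

**Proof.** Call a demand of level $j$ *locked* if it starts before $t_j$ and ends after $t_j+2\delta\ell_j$. By (6), it is running at $t_k$. Let $Z_j$ be the total power of the locked demands of level $j$.

Condition on $t_1,\dots,t_{j-1}$ and on the random choices of the algorithm. Consider the run in which level $j$ is released completely and no further level follows. This run does not depend on $t_j$, and it agrees with the actual run before $t_j$.

Suppose a demand of level $j$ occupies $[\tau,\tau+s)\subseteq I_j$ in this run. It is locked in the actual run whenever $\tau<t_j<\tau+s-2\delta\ell_j$. Since $s\ge\ell_j$ and the grid spacing is at most $\delta\ell_j$, this event has probability at least $(1-3\delta)s/T_j$. The power of the demand is its energy divided by $s$, and the complete level has energy at least $Y_{j-1}T_jW_j(1)$. By (3),

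$$\mathbb EZ_j\ \ge\ \frac{1-4\delta}{1-\lambda_j}\,\mathbb EY_{j-1}.$$

A left Riemann sum of a nondecreasing function is at most its integral. So (3) also gives

$$\mathbb EY_{j-1}\ \ge\ e^{\lambda_j}(1-\lambda_j)\,\mathbb EY_j .$$

By induction, $\mathbb E(Z_1+\dots+Z_j)\ge(1-4\delta)\rho_j\,\mathbb EY_j$, where

$$\rho_0=0,\qquad \rho_j=e^{\lambda_j}\big((1-\lambda_j)\rho_{j-1}+1\big).$$

Now $\rho_1=e^{1-\delta}\ge(1-\delta)\beta_1$. For $j\ge2$ we have $(1-\lambda_j)\beta_{j-1}+1=\beta_{j-1}$. Hence $\rho_{j-1}\ge(1-\delta)\beta_{j-1}$ implies

$$\rho_j\ge(1-\delta)e^{\lambda_j}\beta_{j-1}=(1-\delta)\beta_j .$$

The lemma follows because $(1-4\delta)(1-\delta)\ge1-5\delta$. ∎

## IV. Algorithm

Assume the hypothesis of Theorem 1(a), and let $L_1>\dots>L_k>0$ be the $k$ numbers. When demand $i$ arrives, give it a *tier* $\kappa_i\in\{1,\dots,k\}$ with

$$\ell_i\le L_{\kappa_i}\le(d_i-a_i)/\sigma_k,$$

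and the *key* $b_i=d_i-L_{\kappa_i}$. Then

$$b_i-a_i\ge(\sigma_k-1)L_{\kappa_i}. \tag{7}$$

Define the largest density seen by time $t$ as

$$\overline A(t)=\max_{x<y}\ \frac1{y-x}\sum\{A_i:\ a_i\le t,\ [a_i,d_i]\subseteq[x,y]\}.$$

Clearly $\overline A(t)\le P_{opt}$, even if the optimum may interrupt demands. Let $h(t)=\max_{a_i\le t}A_i/\ell_i$ and $G(t)=\max\{\overline A(t),h(t)\}$. These functions are nondecreasing and change only at arrivals.

Write $P_{\le p}(t)$ for the power of the running demands of tiers $1,\dots,p$, and $P_{>p}(t)$ for the power of the others. The thresholds are

$$C_p(t)=\beta_pG(t)+(p-1)h(t),\qquad 1\le p\le k.$$

> **Algorithm 1 (Nested Thresholds).** At each time $t$ at which a demand arrives or finishes, register all these events. Then, while some demand is waiting:
>
> 1. Take a waiting demand $i$ with the smallest key.
> 2. If $P_{\le p}(t)<C_p(t)$ for all $p\ge\kappa_i$, start it with duration $\ell_i$. Otherwise stop until the next event.

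Every demand is eventually started, because the test succeeds when nothing is running.

### A. The peak

The quantity $P_{\le p}$ increases only from a value below $C_p(t)$, and by at most $h(t)$ at a time. Therefore

$$P_{\le p}(t)\le\beta_pG(t)+p\,h(t)\qquad\text{for all }p\text{ and }t. \tag{8}$$

### B. The deadlines

It suffices to show that $\tau_i\le b_i$ for all $i$. Suppose instead that some demand, with key $B$, starts after time $B$.

Call a demand *urgent* if its key is at most $B$, and *waiting* at $t$ if $a_i\le t<\tau_i$. Let $S$ be the least time such that some urgent demand is waiting at every $t\in[S,B]$. Let $J$ be the set of urgent demands that arrive at $S$ or later.

By the minimality of $S$, an urgent demand that arrives before $S$ also starts before $S$. By the choice of the smallest key, every demand started during $[S,B]$ is urgent. So a demand that runs during $[S,B]$ either belongs to $J$ or was started before $S$. We call the latter demands *old*.

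Let $j$ be the smallest tier that occurs in $J$, and put

$$g=\beta_j-\beta_{j-1},\qquad \theta=\frac{\beta_j}{\beta_{j+1}},\qquad \Gamma=\int_S^B\big(\beta_jG(t)-\beta_{j-1}G(S)\big)\,dt .$$

Let $Q=\max_{i\in J}L_{\kappa_i}G(a_i)$, and let $q$ be the tier of a demand attaining this maximum. Set $J'=\{i\in J:\kappa_i\le q\}$. Write $A(I)$ for the total energy of a set $I$ of demands.

The first lemma bounds from below the energy that the algorithm has supplied to $J$.

**Lemma 5.** $\ \theta A(J)+(1-\theta)A(J')\ \ge\ \Gamma-(\beta_k+k)Q$.

**Proof.** Give weight $1$ to tiers $1,\dots,q$ and weight $\theta$ to the others. The weighted power is $\Phi(t)=P_{\le q}(t)+\theta P_{>q}(t)$.

At each $t\in[S,B]$, a demand of $J$ fails the test of the algorithm. So $P_{\le p}(t)\ge C_p(t)$ for some $p\ge j$.

- If $p\le q$, then $\Phi(t)\ge C_p(t)\ge C_j(t)$.
- If $p>q$, then $p\ge j+1$, and $\Phi(t)\ge\theta C_{j+1}(t)=\beta_jG(t)+\theta j\,h(t)\ge C_j(t)$. The last step uses $\theta\ge1-1/j$ from Lemma 1.

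By (8), the old demands of tiers below $j$ have total power at most $\beta_{j-1}G(S)+(j-1)h(S)$. For $j=1$ there are none. Subtracting this from $C_j(t)$ leaves at least the integrand of $\Gamma$.

The other old demands have total power at most $(\beta_k+k)G(S)$, and each lasts at most $L_j$. Since $J$ contains a demand of tier $j$, we have $L_jG(S)\le Q$. So these demands receive energy at most $(\beta_k+k)Q$ after time $S$.

The rest of $\int_S^B\Phi$ is supplied to $J$. It is at most $A(J')+\theta A(J\setminus J')$, which is the left side of the claim. ∎

The second lemma bounds from above the energy that can have arrived.

**Lemma 6.** *If $I\subseteq J$ is nonempty and $t_I$ is its last arrival time, then*

$$A(I)\ \le\ \Gamma+k\beta_jQ-(g-1)\,G(t_I)\,(B-t_I).$$

Appendix C contains the proof. The main term $\Gamma$ is the same in both lemmas, so the comparison is decided by the terms in $Q$.

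**Lemma 7.** *Algorithm 1 meets every deadline.*

**Proof.** We continue with the assumption above. Lemma 6 gives $A(J)\le\Gamma+k\beta_jQ$.

Every $i\in J'$ has $L_{\kappa_i}\ge L_q$, so (7) gives $B-t_{J'}\ge(\sigma_k-1)L_q$. The demand attaining $Q$ lies in $J'$, so $G(t_{J'})\ge Q/L_q$. Lemma 6 therefore gives

$$A(J')\le\Gamma+k\beta_jQ-(g-1)(\sigma_k-1)Q .$$

Substitute both bounds into Lemma 5 and divide by $Q>0$:

$$(1-\theta)(g-1)(\sigma_k-1)\le k\beta_j+\beta_k+k<2(k+1)^2 .$$

By Lemma 1, $1-\theta\ge1/(2k+2)$ and $g-1\ge1/(4k-2)$. Thus $\sigma_k-1<8(2k-1)(k+1)^3$, which contradicts $\sigma_k=16k(k+1)^3$. ∎

## V. Proof of Theorem 1 and Its Corollaries

**Proof of Theorem 1.** (a) The schedule is feasible by Lemma 7. By (8) and Lemma 1,

$$P_{\max}\le\beta_k\max\{P_{opt},h\}+kh\le\beta_kP_{opt}+(3k+1)h .$$

(b) Take $\delta=\varepsilon/7$ and $K$ as in Section III. Average (1) over the finite distribution constructed there. Lemmas 3 and 4 give

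$$(1-5\delta)\beta_k\,\mathbb EY_k\le c\big((1+2\delta)\,\mathbb EY_k+3\big)+C .$$

Letting $Y_0\to\infty$ yields $c\ge(1-7\delta)\beta_k$.

(c) Inflexible demands have only one placement, so their total power never exceeds $P_{opt}$. Running Algorithm 1 on the remaining demands gives the upper bound.

For the lower bound, release $\lceil Y_k\rceil$ inflexible demands of power $1$ and duration $\ell_k$ at time $t_k$. By (4) and (6), their window lies in $[t_j,t_j+\ell_j]$ for every $j$. The schedule of Lemma 3 is idle in that window, so Lemma 3 still holds. On-line, their power is added to the power counted in Lemma 4. ∎

**Proof of Corollary 1.** Choose $k$ points that meet all the intervals $[\ell,w]$. No left endpoint equals a right endpoint, so we may arrange that each interval has one of the points, say $p$, in its interior. For large $\gamma$ we then have $\ell^\gamma\le p^\gamma\le w^\gamma/\sigma_k$, and (a) applies.

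If two intervals are disjoint, with $w<\ell'$, then $Kw^\gamma<\ell'^\gamma$ for large $\gamma$. So for each $\varepsilon$, part (b) applies once $\gamma$ is large. ∎

**Proof of Corollary 2.** Suppose $u=\sigma/\sigma_k>1$. The numbers $u,u^2,\dots,u^k$ meet $[\ell,u\ell]$ for every $\ell\in[1,u^k]$. In the other direction, the intervals $[\ell,K\sigma\ell]$ with $\ell=1,2K\sigma,(2K\sigma)^2,\dots$ are pairwise disjoint. Hence

$$R(\sigma,\Delta)\le\beta_k\ \text{ if }\Delta\le(\sigma/\sigma_k)^k,\qquad R(\sigma,\Delta)\ge(1-\varepsilon)\beta_k\ \text{ if }\Delta\ge(2K\sigma)^{k-1}.$$

If $\Delta=\sigma^x$ with $k-1<x<k$, both conditions hold for large $\sigma$. This proves the first claim.

For the second claim, split $[1,\Delta]$ into ranges of ratio $u^k$ and run a separate copy of Algorithm 1 on each. For the lower bound, use $\beta_k\ge k$ and the fact that $K$ does not depend on $k$. We obtain

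$$(1-\varepsilon)\frac{\ln\Delta}{\ln(2K\sigma)}\ \le\ R(\sigma,\Delta)\ \le\ \beta_k\left\lceil\frac{\ln\Delta}{k\ln(\sigma/\sigma_k)}\right\rceil .$$

Take the limit with $k$ and $\varepsilon$ fixed. Then let $\varepsilon\to0$ and $k\to\infty$, using $\beta_k/k\to1$. ∎

**Proof of Corollary 3.** Apply (a) with the numbers $\ell_1,\dots,\ell_k$, and (b) with $\ell_j=(2K\sigma)^j$. The last claim is the case $k=1$: here $\sigma_1=128$, and the hypothesis of (b) holds for every $\varepsilon$. ∎

## VI. Conclusion

Under large slack, the on-line cost of uninterrupted service is governed by one integer: the number of time scales on which a whole window fits inside a single execution from the scale above. One scale costs $e$, as for unit jobs. Each further scale replaces the ratio $\beta$ by $\beta e^{1/\beta}$. The resulting value $k+\frac12\ln k+O(1)$ is well below the $ek$ that separate treatment of the scales would give.

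We have not determined the exact ratio for small slack, or at the integer values of $x$ in Corollary 2. The threshold $\sigma_k$ has not been optimized.

## Appendix A: Proof of Lemma 1

Let $\lambda=1/\beta_{j-1}\in(0,1]$. Then $\beta_j-\beta_{j-1}=(e^\lambda-1)/\lambda$, which lies between $1+\lambda/2$ and $2$. This gives the first two claims.

The third follows from $\beta_j/\beta_{j+1}=e^{-1/\beta_j}$ and $x/(1+x)\le1-e^{-x}\le x$.

Finally, $\beta_j-\beta_{j-1}=1+\lambda/2+O(\lambda^2)$. Summing once gives $\beta_j=j+O(\log j)$, so $\lambda=1/j+O(j^{-2}\log j)$. Summing again gives $\beta_k=k+\frac12\ln k+O(1)$. ∎

## Appendix B: Proof of Lemma 2

If $\lambda\le\delta$, take $W=F=1$. Otherwise define $y$ on $[-1,\infty)$, one unit interval at a time, by

$$y=1\ \text{ on }[-1,0),\qquad y(x)=1-e^{-\lambda}-\lambda e^{-\lambda}\int_0^xy(v-1)\,dv\quad(x\ge0).$$

Let $z(x)=e^{\lambda x}y(x)$. For almost every $x>0$ we have $z'(x)=\lambda(z(x)-z(x-1))$. Also $z(0)=\lambda\int_{-1}^0z$. Therefore

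$$z(x)=\lambda\int_{x-1}^xz(v)\,dv\qquad(x\ge0). \tag{9}$$

By (9), $z$ cannot have a first zero. So $y$ is positive and nonincreasing, and it is continuous and strictly decreasing on $[0,\infty)$.

Put $c=\lambda\int_{-1}^0(1+v)e^{\lambda v}dv=1-(1-e^{-\lambda})/\lambda$. Integrating (9) over $[0,X]$ gives $\int_0^Xz\le c+\lambda\int_0^Xz$, so $z$ is integrable. Integrating over $[0,\infty)$ gives $(1-\lambda)\int_0^\infty z=c$, that is,

$$1+\lambda\int_0^\infty z=\frac{e^{-\lambda}}{1-\lambda}. \tag{10}$$

Define

$$V(x)=1+\lambda\int_0^xe^{\lambda v}y(v-1)\,dv=1+\lambda e^\lambda\int_{-1}^{x-1}z .$$

Since $y\le1$, we have $V(x)\le e^{\lambda x}$. By (10), $V(x)\to1/(1-\lambda)$ as $x\to\infty$. We claim that

$$V(x)-V(v)\le e^{\lambda x}y(v)\qquad(0\le v\le x). \tag{11}$$

Fix $v$. The right side minus the left side has derivative $\lambda e^{\lambda x}(y(v)-y(x-1))$ in $x$. It is therefore smallest at $x=v+1$, and there it vanishes by (9). This proves (11).

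Choose $X>0$ with $V(X)\ge(1-\delta)/(1-\lambda)$, and let $\eta=y(X)$. For $t\in[0,1]$, let $x(t)=0$ if $1-t\ge y(0)$, and $x(t)=X$ if $1-t\le\eta$. In between, let $x(t)$ solve $y(x)=1-t$. Set

$$W(t)=V(x(t)),\qquad F(t)=e^{\lambda x(t)}.$$

Then $W\le F$. If $x(a)<X$, then $y(x(a))\le1-a$, and (11) gives the second inequality in (2). If $x(a)=X$, then $W(t)=W(a)$ for all $t\ge a$.

Finally, $W(1)=V(X)$. For $0\le x<X$, the set $\{t:x(t)>x\}$ has measure $y(x)$. Hence $\int_0^1F=1+\lambda\int_0^Xz$, and (3) follows from (10). ∎

## Appendix C: Proof of Lemma 6

Let $\lambda=1/\beta_{j-1}$, so that $e^\lambda/\lambda=\beta_j$. Let $U$ be uniform on $[0,1)$, and put

$$X_n=G(S)\,e^{\lambda(n+U)},\qquad n=0,1,2,\dots$$

For $t\ge S$, let $n(t)$ be the least $n$ with $G(t)\le X_n$, and let $H(t)=X_0+\dots+X_{n(t)}$.

Put $v=\lambda^{-1}\ln(G(t)/G(S))$. Then $n\le n(t)$ exactly when $n+U<v+1$, and $n(t)+U$ is uniform on $[v,v+1)$. Hence

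$$\mathbb EH(t)=G(S)\int_0^{v+1}e^{\lambda x}dx=\beta_jG(t)-\beta_{j-1}G(S),\qquad \mathbb EX_{n(t)}=g\,G(t). \tag{12}$$

Split $I$ into the groups $I^{(n)}=\{i\in I:n(a_i)=n\}$. For a nonempty group, let $\alpha_n$ be its first arrival time and let $\Lambda_n=\max_{i\in I^{(n)}}L_{\kappa_i}$. All its windows lie in $[\alpha_n,B+\Lambda_n]$. At its last arrival time, $G$ is at most $\min\{X_n,G(t_I)\}$. By the definition of $\overline A$,

$$A(I^{(n)})\le\min\{X_n,G(t_I)\}\,(B-\alpha_n)+X_n\Lambda_n .$$

Sum over the nonempty groups, using $G(t_I)$ for the last group and $X_n$ for the others. The last group has index $n(t_I)$, and its first arrival is at most $t_I$. Thus

$$A(I)\le\sum_nX_n(B-\alpha_n)+\sum_nX_n\Lambda_n-\big(X_{n(t_I)}-G(t_I)\big)(B-t_I).$$

We take the expectation of each term, using (12).

- We have $n\le n(t)$ whenever $t\ge\alpha_n$. So the first sum is at most $\int_S^BH(t)\,dt$, whose expectation is $\Gamma$.
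- For each tier $p$ that occurs in $I$, let $u_p$ be its last arrival time in $I$. A group with $\Lambda_n=L_p$ has $n\le n(u_p)$. These groups contribute at most $L_pH(u_p)$ to the second sum, with expectation at most $\beta_jL_pG(u_p)\le\beta_jQ$. There are at most $k$ tiers.
- The subtracted term has expectation $(g-1)G(t_I)(B-t_I)$.

Since $A(I)$ does not depend on $U$, the lemma follows. ∎
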